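# Memory Neurons for Training Feed-Forward Controllers Through an Unknown Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Memory Neuron Network controller is trained by multiplying the present tracking error by the present activity of each unit, although earlier activity caused the error. This paper asks why such a rule should work, and whether it would work with other units. We treat feed-forward controllers with a linear output node whose weights are trained on an *iid* reference input. For memory neurons attached to centered units, a stable linear plant enters the mean update only as one scalar gain per neuron. The rule is stable for small step sizes whenever these gains are positive, a condition that involves neither the order nor the length of the delay. Conversely, up to a rotation, memory neurons driven by innovations are the only units whose mean update is a descent direction for every pure delay and every target. They also form the only linear recurrent layers whose mean learning dynamics have no exponentially growing mode for any delay and any input weights. If either guarantee is required for delays up to $D\ge1$, the best time in which the mean dynamics can learn all $n$-tap controllers at unit signal power is $\exp\{(2\pi-\pi/D)n+o(n)\}$.**

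## I. Introduction

Sastry, Santharam and Unnikrishnan [1] proposed Memory Neuron Networks for plants of unknown order and delay. Each unit of such a network carries a first order filter, called its memory neuron. They noticed that delay obstructs the training of a controller. For feed-forward nets they recommended dynamic back propagation [2], which realigns errors and activities in time. For their own networks they used a simpler repair, equation (31) of [1], which changes only the factor that multiplies the present error.

Nothing is realigned by that repair. If the plant has delay $d$, the activity at time $k$ is blamed for an error caused at time $k-d$. Moreover, the off-line training input in [1] is independent and identically distributed (*iid*), so slow variation of the input cannot excuse the mismatch. The classical guarantee for rules of this kind requires the uncompensated phase of the plant to stay within $90^\circ$ [3], [4]. One step of delay already violates it.

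This suggests a question. *Does the memory neuron have some property that makes it legitimate to ignore the delay, and does any other kind of unit share it?*

We answer it for feed-forward controllers with a linear output node, trained on an *iid* reference.

1. Memory neurons attached to centered units do have such a property. For a stable linear plant, possibly preceded by a strongly monotone Lipschitz nonlinearity, the phase condition is replaced by positivity of the transfer function at finitely many points of $[0,1]$ (Theorem 1).
2. Tolerance of every pure delay, in either of two precise senses, characterizes memory neurons (Theorem 2). The first order filters, the absence of coupling between them, and the constraint $0\le\alpha\le1$ on the memory coefficients all follow from this requirement on learning.
3. Tolerance in either sense makes worst-case learning exponentially slow in the length of the desired controller, and we find the exact exponent (Theorem 3).

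Theorem 1 covers the stochastic algorithm as well as its associated ordinary differential equation (ODE). Theorems 2 and 3 concern the ODE.

Section II describes the controller and the algorithm. Section III proves convergence, and Section IV gives the characterization and the learning time. Section V discusses related work and limitations, and Section VI concludes. The longer proofs are in the Appendix.

## II. The Controller Network

### A. Signals

The reference input $r(k)$, $k\in\mathbb Z$, is *iid* and bounded, with mean zero and variance one. We use the following notation.

- $\mathcal F_k$ is the $\sigma$-field generated by $r(k),r(k-1),\dots$.
- $\mathcal H$ is the real Hilbert space of signals $x(k)=X(r(k),r(k-1),\dots)$ of finite power, with $\langle x,y\rangle=E[x(k)y(k)]$. The function $X$ may be nonlinear.
- $S$ is the unit delay, $(Sx)(k)=x(k-1)$. It is an isometry, and $(S^*x)(k)=E[x(k+1)\mid\mathcal F_k]$.
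- An *innovation* is a signal $s$ with $S^*s=0$.
- The variable $z$ stands for one step of delay. A series $h(z)=\sum_{m\ge0}h_mz^m$ with real square summable coefficients is identified with the *linear signal* $h(S)r$. Thus $\|h\|^2=\sum h_m^2$.

### B. Network Structure

A network neuron with bounded activation $g$ gives an innovation once its mean is subtracted:

$$s(k)=g(wr(k)+w_0)-E\,g(wr(k)+w_0).\tag{1}$$

A *memory neuron* is a signal $v\in\mathcal H$ satisfying

$$v(k)=\alpha s(k)+(1-\alpha)v(k-1),\qquad 0<\alpha\le1,\tag{2}$$

for some innovation $s$. Its *pole* is $\lambda=1-\alpha$. This is the filter of [1], read one step earlier. The case $\alpha=1$ is the network neuron itself. We count a constant signal, that is, a bias, as a memory neuron with $\alpha=0$ and pole $1$.

To compare memory neurons with other units, we call any finite family $\phi=(\phi_1,\dots,\phi_K)$ in $\mathcal H$ a *bank*. The controller output is $u=\Phi\theta=\sum_i\theta_i\phi_i$. We write $V=\Phi^*\Phi$ for the Gram matrix and $\Gamma=\Phi\Phi^*$.

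### C. Learning Algorithm

Let $e=y_p-y_m$ be the difference between the outputs of the plant and the reference model. The algorithm is

$$u(k)=\theta(k)^\top\phi(k),\qquad \theta(k+1)=\theta(k)-\eta\,e(k)\phi(k).\tag{3}$$

This is the update that [1] prescribes for the output weights when the output node is linear and the plant model is fixed and linear. The back-propagated error is then a constant multiple of $e(k)$. We take that constant to be positive and absorb it in $\eta$.

We set $\theta(k)=\theta(0)$ for $k<0$, with $\theta(0)$ deterministic, and let all filters run from the infinite past. If $e_\theta$ is the error with the weights frozen at $\theta$, the associated ODE, in the time $t=\eta k$, is

$$\dot\theta=-\Phi^*e_\theta.\tag{4}$$

Applying the same orthogonal matrix to $\phi$ and $\theta$ leaves $u$ and $\Gamma$ unchanged. We call this a *rotation*. Any bank can be rotated into a linearly independent bank together with some zero signals.

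## III. Control of a Plant with Unknown Delay

### A. Analysis of the Algorithm

**Lemma 1.** *Let $0\le\lambda\le1$. A signal $v$ is a memory neuron with pole $\lambda$ if and only if $S^*v=\lambda v$. In that case, for every filter $G$ with absolutely summable coefficients,*

$$\langle v,G(S)x\rangle=G(\lambda)\langle v,x\rangle\qquad\text{for all }x\in\mathcal H.\tag{5}$$

*Proof:* For $\lambda<1$, equation (2) says that $s=(v-\lambda Sv)/(1-\lambda)$. Since $S^*S=I$, this is an innovation exactly when $S^*v=\lambda v$.

Constants satisfy $S^*v=v$. Conversely, $S^*v=v$ gives $\|v-Sv\|^2=2\|v\|^2-2\langle S^*v,v\rangle=0$. Then $v(k)$ is measurable with respect to every $\mathcal F_{k-m}$, so it is constant by the zero-one law.

Finally, (5) follows from $S^{*m}v=\lambda^mv$. ∎

For linear signals, (5) is the familiar eigenvector property of reproducing kernels [5]. Here it says that a memory neuron sees, on average, the error at the *input* of the filter multiplied by a constant.

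We make three assumptions.

- **A1.** The plant is $y_p=G(S)N(u)$ and the reference model is $y_m=M(S)r$. The coefficients of $G$ and $M$ decay exponentially.
- **A2.** $N(u)(k)$ is a fixed Lipschitz function of $u(k),\dots,u(k-l)$, and there are $a_1,a_2>0$ such that, on $\mathcal H$,
$$\langle N(u)-N(u'),u-u'\rangle\ge a_1\|u-u'\|^2,\qquad \|N(u)-N(u')\|\le a_2\|u-u'\|.$$
- **A3.** The bank consists of linearly independent memory neurons with poles $\lambda_i$. Each is a bias or is driven by an innovation that is a bounded function of $r(k)$.

A static nonlinearity with slope in $[a_1,a_2]$ satisfies A2. For a linear plant, $N$ is the identity and $a_1=a_2=1$.

**Theorem 1.** *Assume A1–A3, and suppose that $G(\lambda_i)>0$ for all $i$.*

*(a) The ODE (4) has a unique equilibrium $\theta^\infty$, which is globally exponentially stable.*

*(b) If some $u^*\in\mathcal H$ gives perfect tracking, then*
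$$\|\Phi\theta^\infty-u^*\|\le\frac{a_2}{a_1}\min_\theta\|\Phi\theta-u^*\|.$$

*(c) There are $C,c,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and all $k\ge0$, algorithm (3) satisfies*
$$\big(E|\theta(k)-\theta^\infty|^2\big)^{1/2}\le C\big(e^{-c\eta k}+\sqrt\eta\big)\big(1+|\theta(0)|\big).$$

*For a linear plant with arbitrary values $G(\lambda_i)$, the number of exponentially growing modes of (4) equals the number of negative values.*

*Proof:* Put $L=\operatorname{diag}G(\lambda_i)$. By (5), the ODE is $\dot\theta=-\bar F(\theta)$ with

$$\bar F(\theta)=L\Phi^*N(\Phi\theta)-\Phi^*y_m.$$

Use the inner product $(\theta,\theta')_*=\theta^\top L^{-1}\theta'$. By A2,

$$(\bar F(\theta)-\bar F(\theta'),\theta-\theta')_*\ge a_1\|\Phi(\theta-\theta')\|^2.$$

Since $V$ is positive definite, $\bar F$ is strongly monotone. It is also Lipschitz. Hence, for some $c>0$ and all small $\eta$, the map $\theta\mapsto\theta-\eta\bar F(\theta)$ contracts $|\cdot|_*$ by the factor $1-c\eta$. Its fixed point is $\theta^\infty$, and $|\theta-\theta^\infty|_*^2$ decays exponentially along (4). This proves (a).

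In (b), write $u=\Phi\theta^\infty$. By (5), the equilibrium equation is $L\Phi^*(N(u)-N(u^*))=0$. So for any $u'$ in the span of the bank,

$$a_1\|u-u^*\|^2\le\langle N(u)-N(u^*),u'-u^*\rangle\le a_2\|u-u^*\|\,\|u'-u^*\|,$$

as in Céa's lemma. Part (c) is proved in Appendix A.

For a linear plant, the matrix of the ODE is $-LV$. This is similar to $-V^{1/2}LV^{1/2}$, so the last statement follows from Sylvester's law of inertia. ∎

For a linear plant, (b) says that the equilibrium is the *best* approximation to the ideal controller. A teacher who supplied $u^*$ directly would lead to the same weights.

An extra delay $d$ multiplies $G(\lambda_i)$ by $\lambda_i^d$. For positive poles this changes the constants in the theorem but not its hypothesis. A unit without memory has $\lambda_i=0$, and its mean update then contains no information about the controller's output.

If the static gain $G(1)$ is positive, then $G>0$ on some interval $(\lambda_0,1]$, and adding delay does not shorten it. Memory neurons attached to $r$ with poles in $(\lambda_0,1)$ span a dense set of linear signals, because a series orthogonal to all of them vanishes on that interval. Hence any linear ideal controller can be approached as closely as desired.

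### B. Example

*Example 3.1:* Take the linear block of Example 3.2 of [1], followed by $d$ further steps of delay:

$$G(z)=\frac{z^{d+1}(1+0.3z)}{(1-0.3z)(1-0.5z)}.$$

The real part of $G$ has mean zero on the unit circle, so the phase condition fails. But $G>0$ on $(0,1]$. Theorem 1 therefore applies for every $d$ and every bank in A3 with positive poles.

Positivity fails here even after averaging over the input. For two neurons attached to $r$ with distinct poles in $(0,1)$, the symmetric part of $LV$ has determinant

$$L_{11}L_{22}V_{11}V_{22}-\tfrac14(L_{11}+L_{22})^2V_{12}^2,$$

which is negative for large $d$.

## IV. Banks That Tolerate Delay

### A. Characterization

Now let the bank be arbitrary and let the plant be a pure delay. Thus $y_p=S^du$ and $y_m=S^du^*$ for a target $u^*\in\mathcal H$. With $\delta=u-u^*$, the ODE gives

$$\dot\delta=-\Gamma S^d\delta,\qquad \frac{d}{dt}\|e\|^2=-2\langle\Gamma S^d\delta,\delta\rangle.\tag{6}$$

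Let $1\le D\le\infty$. Throughout, $d$ is a nonnegative integer. We consider two guarantees.

The first is descent. A bank is ***$D$-tolerant*** if $\langle\Gamma S^dx,x\rangle\ge0$ for all $x\in\mathcal H$ and $d\le D$. By (6), this means that the mean square tracking error never increases, whatever the target.

The second asks only for the absence of exponential divergence. A *linear layer* is a bank

$$\phi(k)=T\phi(k-1)+b\,r(k),$$

where $T$ has spectral radius less than one. Tapped delay lines, cascades of filters and resonators all have this form. For a linear layer, $\Phi^*S=T\Phi^*$, so the matrix of (4) is $-T^dV$. We call $T$ ***$D$-safe*** if, for every input weight vector $b$ and every $d\le D$, no eigenvalue of $T^dV$ has negative real part.

**Theorem 2.**

*(a) A bank is $\infty$-tolerant if and only if it is a rotation of a bank of memory neurons.*

*(b) The matrix $T$ of a linear layer is $\infty$-safe if and only if it is symmetric and positive semidefinite, that is, orthogonally similar to $\operatorname{diag}(1-\alpha_i)$ with $0<\alpha_i\le1$.*

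Part (a) assumes neither linearity nor a state space realization.

The proof uses two lemmas. A real matrix $A$ is *accretive* if $A+A^\top$ is positive semidefinite. Its *numerical range* is the set of values $x^*Ax$ over complex unit vectors. Let $\Sigma_D$ be the closed sector $|\arg\zeta|\le\pi/(2D)$, with $\Sigma_\infty=[0,\infty)$.

**Lemma 2.** *If $T^d$ is accretive for all $d\le D$, then the numerical range of $T$ lies in $\Sigma_D$. For $D=\infty$, $T$ is therefore symmetric and positive semidefinite.*

This lemma goes back to DePrima and Richard [6]. Appendix B gives a proof.

**Lemma 3.**

*(a) A linearly independent bank is $D$-tolerant if and only if $\Phi^*S=T\Phi^*$ for a matrix $T$ with $T^d$ accretive for all $d\le D$.*

*(b) Let $T$ be $D$-safe, and put $O=\sum_{m\ge0}(T^m)^\top T^m$. Then $(O^{1/2}TO^{-1/2})^d$ is accretive for all $d\le D$.*

*Proof:* (a) Suppose that the bank is tolerant and $\Phi^*y=0$. Tolerance for $d=1$, applied to $x+ty$, gives

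$$(\Phi^*Sx+t\,\Phi^*Sy)^\top\Phi^*x\ge0\qquad\text{for all real }t.$$

So $\Phi^*Sy$ is orthogonal to the range of $\Phi^*$, which is $\mathbb R^K$. Thus $\Phi^*S$ vanishes on the kernel of $\Phi^*$, and $\Phi^*S=T\Phi^*$ for some $T$. Whenever this relation holds,

$$\Gamma S^d=\Phi T^d\Phi^*.\tag{7}$$

Since $\Phi^*$ is onto, (7) proves both directions.

(b) We have $V=\sum_mT^mbb^\top(T^m)^\top$, and hence $\operatorname{tr}(T^dV)=b^\top OT^db$. Safety makes this trace nonnegative for every $b$. Substituting $b=O^{-1/2}x$ gives the claim. ∎

*Proof of Theorem 2:* (a) After a rotation we may discard zero signals and assume independence. If the bank is $\infty$-tolerant, Lemmas 3 and 2 show that $T$ is symmetric and positive semidefinite. A further rotation makes it diagonal, so that $S^*\phi_i=\lambda_i\phi_i$ with $\lambda_i\ge0$. Also $\lambda_i\le\|S^*\|=1$. By Lemma 1, each $\phi_i$ is a memory neuron. Conversely, for memory neurons,

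$$\langle\Gamma S^dx,x\rangle=\sum_i\lambda_i^d\langle\phi_i,x\rangle^2\ge0.$$

(b) If $T$ is $\infty$-safe, the lemmas show that $O^{1/2}TO^{-1/2}$ is symmetric and positive semidefinite. Thus $T$ has nonnegative eigenvalues and $T^\top O=OT$. The identity $O-T^\top OT=I$ becomes $O(I-T^2)=I$. So $O$ commutes with $T$, and $T^\top=OTO^{-1}=T$.

Conversely, whenever $T^d$ is accretive, $T^dV$ has the same eigenvalues as the accretive matrix $V^{1/2}T^dV^{1/2}$. ∎

### B. Learning Time

Rescaling a bank only rescales time in (4). We therefore require the total power $\sum_i\|\phi_i\|^2$ to be at most one. The number of units is unrestricted.

Fix $0<\varepsilon<1$ and a finite integer $d_0$ with $0\le d_0\le D$. A bank *learns $n$ taps by time $t$* if

$$\|e^{-t\Gamma S^d}p\|\le\varepsilon\|p\|$$

for every $d\le d_0$ and every real polynomial $p$ of degree less than $n$. By (6), the left side is the root mean square tracking error for the target $p$, starting from zero weights. Let $\tau_n(D)$ be the infimum of such $t$ over all $D$-tolerant banks of power at most one.

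**Theorem 3.** *For $1\le D\le\infty$,*

$$\lim_{n\to\infty}\frac1n\log\tau_n(D)=2\pi-\frac{\pi}{D}.$$

*The same limit holds if the infimum is taken over linear layers of power at most one whose matrix is $D$-safe.*

*Proof:* See Appendices C and D.

If the delay is known to be zero, a tapped delay line of unit power learns $n$ taps by time $n\log(1/\varepsilon)$. Requiring descent for one possible step of delay raises this to about $e^{\pi n}$, even when the actual delay is zero. Requiring it for all delays raises it to about $e^{2\pi n}$. Nonlinear units cannot improve either exponent. The proof shows that the second is approached by memory neurons with equally spaced coefficients.

### C. Examples

*Example 4.1:* Let $v_1$ be a memory neuron attached to $r$, and let $v_2(k)=\alpha v_1(k-1)+(1-\alpha)v_2(k-1)$ with the same $\alpha$. Such cascades occur in the output layer of [1] and in the gamma model [7]. Here

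$$T=\begin{pmatrix}1-\alpha&0\\ \alpha&1-\alpha\end{pmatrix}.$$

By Lemma 3, the pair is $D$-tolerant exactly when $D\alpha\le2(1-\alpha)$. Two memory neurons in parallel tolerate every delay, while two in series do not.

*Example 4.2:* Let $u=\sum_if_iv_i$, with $v_i$ given by (1) and (2), $g$ smooth and $0<\alpha_i<1$. Suppose that all parameters are trained by (3), with the exact sensitivities of $u$ in place of $\phi$. As in [1], the memory coefficients have their own step size $\eta'$. Put $\gamma=\sqrt{\eta'/\eta}$.

At a given parameter value, (6) holds for the bank of sensitivities, with $\gamma f_i\,\partial v_i/\partial\alpha_i$ as the entry for $\alpha_i$. The sensitivities to the weights are memory neurons with pole $\lambda_i$. Differentiating $S^*v_i=\lambda_iv_i$ shows that $v_i$ and the entry for $\alpha_i$ contribute the block

$$\begin{pmatrix}\lambda_i&0\\ -\gamma f_i&\lambda_i\end{pmatrix}$$

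to $T$. So, wherever the sensitivities are linearly independent, the full update is $D$-tolerant exactly when

$$\eta' f_i^2D^2\le4\eta(1-\alpha_i)^2\qquad\text{for all }i.$$

Training the hidden weights costs no tolerance. The step size for the memory coefficients must shrink like $D^{-2}$.

## V. Discussion

The usual guarantee for a learning rule with a filter in its error path is a positive real condition [3], [4]. Averaging theory weakens this to positivity on average, and shows that the eigenvalues of a mean matrix decide the stability of slow adaptation [8]. Fraanje, Verhaegen and Elliott [9] examine those eigenvalues for tapped delay lines. Thus it is known that the phase condition is not necessary. Theorem 1 identifies an architecture for which the eigenvalue test reduces exactly to a sign test that survives every delay, including cases where average positivity fails. Theorem 2 supplies the converse, for which we know no precedent.

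Eligibility traces are another response to delayed errors. The cascading traces of [10] are tuned to peak at a given delay. They filter the activity used in the update separately from the activity used in the output, so they lie outside the rule (3).

Real poles are known to cause exponential ill-conditioning. Ran-Milo *et al.* [11] prove exponential lower bounds on the size or parameters of real diagonal state space models. Theorem 3 concerns learning time instead. It derives the restriction on the poles from the learning requirement, covers nondiagonal and nonlinear banks, and has matching upper and lower exponents. Its tools, the two constants theorem and Carleman's device of an exponential weight, are classical in the study of analytic continuation; see [12] for related estimates.

Our setting is narrower than the simulations in [1]. We do not treat feedback of $y_p$ into the controller, correlated references, uncentered activations, or nonlinear plants beyond A1 and A2. When no ideal controller exists, Theorem 1 gives stability but does not promise good tracking.

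The lower bound also depends on the guarantee required. It does not apply to algorithms that estimate the delay, or to banks that are neither tolerant nor safe. For instance, orthonormalizing the bank in Theorem 1 replaces $LV$, for a linear plant, by a matrix similar to $L$. The ODE remains stable, but descent is in general lost.

## VI. Conclusion

For feed-forward controllers with a linear output node and an *iid* reference, the memory neuron itself justifies pairing a delayed error with present activity. A linear plant changes only the gain of each neuron's mean update. Up to a rotation, no other unit preserves descent for every delay and every target. The cost of preserving it for delays up to $D$ is a worst-case learning time with exponent $2\pi-\pi/D$ per tap.

## Appendix

Constants denoted by $C$ may change from line to line.

### A. Proof of Theorem 1(c)

This is an averaging argument of the usual kind [13]. Write $\|X\|_2=(E|X|_*^2)^{1/2}$, and put

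$$\mu(k)=\|\theta(k)-\theta^\infty\|_2,\qquad A(k)=1+\max_{j\le k}\mu(j).$$

Let $F(k,\theta)=e_\theta(k)\phi(k)$, whose mean is $\bar F(\theta)$. By A1–A3 there is $\rho<1$ such that the following hold.

- $F$ is Lipschitz in $\theta$ with a deterministic constant, and $|F|\le C(1+|\theta|)$.
- Changing the inputs $r(j)$, $j\le k-m$, changes $F(k,\theta)$ by at most $C\rho^m(1+|\theta|)$.
- $|e(k)\phi(k)-F(k,\theta(k))|\le C\sum_{m\ge1}\rho^m|\theta(k)-\theta(k-m)|$.

The first and third facts give $\|\theta(k+1)-\theta(k)\|_2\le C\eta A(k)$. Using the third again,

$$\|e(k)\phi(k)-F(k,\theta(k))\|_2\le C\eta A(k).\tag{8}$$

Fix $k$. Define $\bar\theta_0=\theta(k)$ and $\bar\theta_{i+1}=\bar\theta_i-\eta\bar F(\bar\theta_i)$. These vectors are $\mathcal F_{k-1}$-measurable, and

$$|\bar\theta_i-\theta^\infty|_*\le(1-c\eta)^i|\theta(k)-\theta^\infty|_*.$$

Put $Z_i=F(k+i,\bar\theta_i)-\bar F(\bar\theta_i)$. Form $Z_i'$ by replacing the inputs before time $k$ with an independent copy, in $F$ but not in $\bar\theta_i$. Then $\|Z_i-Z_i'\|_2\le C\rho^iA(k)$. Given $\mathcal F_{k-1}$, the $Z_i'$ have mean zero. By the second fact, their conditional covariances are at most $C\rho^{|i-i'|}(1+|\theta(k)|)^2$. Hence

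$$\Big\|\sum_{i<j}Z_i\Big\|_2\le C\sqrt j\,A(k).\tag{9}$$

Let $\ell=\lceil1/(c\eta)\rceil$ and $\epsilon_j=\|\theta(k+j)-\bar\theta_j\|_2$. For $j\le\ell$, (8), (9) and the Lipschitz bound give

$$\epsilon_j\le C\eta\sum_{i<j}\epsilon_i+C\sqrt\eta\,A(k+j).$$

Since $A$ is nondecreasing, Gronwall's inequality yields $\epsilon_j\le C\sqrt\eta\,A(k+j)$. Therefore

$$\mu(k+j)\le(1-c\eta)^j\mu(k)+C\sqrt\eta\,A(k+j).$$

Iterate over blocks of length $\ell$, using $(1-c\eta)^\ell\le e^{-1}$. This gives

$$\mu(k)\le e^{-c\eta k}\mu(0)+C\sqrt\eta\,A(k).$$

When $C\sqrt\eta\le1/2$, it follows that $A(k)\le2(1+\mu(0))$. Substituting this bound proves (c). ∎

### B. Proof of Lemma 2

The case $D=1$ is the definition, and $D=\infty$ follows from the finite cases. Let $2\le D<\infty$.

If $Tx=0$, then $x^*(T+T^\top)x=0$, so $T^\top x=0$. Thus the kernel of $T$ splits off orthogonally, and we may assume that $T$ is invertible.

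Each eigenvalue satisfies $\operatorname{Re}\lambda^d\ge0$ for $d\le D$. If $\pi/(2D)<|\arg\lambda|\le\pi/2$, the first multiple of $|\arg\lambda|$ to exceed $\pi/2$ would lie in $(\pi/2,\pi]$ and contradict this. So the spectrum lies in $\Sigma_D$, and $T$ is the principal $D$th root of $T^D$.

We now use fractional powers, as in [14]. Put $a=1/D$ and $B=i(T^D+\epsilon I)$ with $\epsilon>0$. The Hermitian matrix $\operatorname{Im}B=(B-B^*)/2i$ is positive definite, so $\operatorname{Im}(tI+B)^{-1}\le0$ for $t>0$. The formula

$$B^a=\frac{\sin\pi a}{\pi}\int_0^\infty t^{a-1}\big(I-t(tI+B)^{-1}\big)\,dt$$

gives $\operatorname{Im}B^a\ge0$. Letting $\epsilon\to0$, we obtain $\operatorname{Im}(e^{i\pi/(2D)}\zeta)\ge0$ for every $\zeta$ in the numerical range of $T$. Since $T$ is real, the same holds for $\bar\zeta$. These two inequalities define $\Sigma_D$. ∎

### C. Proof of Theorem 3: Lower Bound

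For $0<\beta\le\pi$, define

$$\Delta_\beta=\{-\rho e^{i\varphi}:0<\rho<1,\ |\varphi|<\beta\},\qquad U(z)=\frac4\pi\arctan\big((-z)^{\pi/(2\beta)}\big).$$

For $|w|<1$,

$$\operatorname{Re}\arctan w=\tfrac12\arctan\frac{2\operatorname{Re}w}{1-|w|^2}\le\arctan|w|.\tag{10}$$

Thus $U$ is holomorphic in $\Delta_\beta$ with $0\le\operatorname{Re}U\le1$. Apart from the two outer corners, $\operatorname{Re}U=0$ on the bounding radii and $\operatorname{Re}U=1$ on the bounding arc $\Lambda$. On that arc,

$$\frac{d}{d\varphi}U(-e^{i\varphi})=\frac{i}{\beta\cos\chi},\qquad \chi=\frac{\pi\varphi}{2\beta}.\tag{11}$$

Fix $0<c<\beta<\pi-\pi/(2D)$ and $0<\nu<(1-\varepsilon)/2$. We construct one target that is hard for every admissible bank.

*Step 1: the target.* Let $\zeta_\pm$ be the endpoints of $\Lambda$. Let $q$ be the real polynomial $z(z-\zeta_+)(z-\zeta_-)(1-z)^j$, normalized in $L^2(\Lambda,d\varphi/2\pi)$.

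As $j\to\infty$, the factor $|1-z|^{2j}$ concentrates at $z=-1$, where $\sec\chi-1$ vanishes. The zeros at $\zeta_\pm$ cancel the poles of $\sec\chi$. Hence $\|(\sec\chi-1)q\|\to0$. Put $\kappa=\min(c/\beta,1-c/\beta)$, and fix $j$ so that this norm is at most $\kappa\nu/2$.

The function $\Psi=q\,e^{cn(U-1)}$ is continuous on the closure of $\Delta_\beta$. Restrict it to $\Lambda$ and extend it by zero to the unit circle. The result has norm one and, by (11), is Lipschitz. Its Fourier coefficients

$$h_m=\frac1{2\pi i}\int_\Lambda\Psi(\zeta)\zeta^{-m-1}d\zeta,\qquad m\in\mathbb Z,$$

are real by conjugate symmetry. Parseval's identity, applied to $(-i\partial_\varphi-cn/\beta)\Psi$, gives

$$\Big(\sum_m(m-cn/\beta)^2h_m^2\Big)^{1/2}\le\|\partial_\varphi q\|+n\kappa\nu/2.$$

Outside $0\le m<n$ we have $|m-cn/\beta|\ge\kappa n$. So, for large $n$, those coefficients have total norm at most $\nu$. Put $h=\sum_{m\ge0}h_mz^m$ and $p=\sum_{0\le m<n}h_mz^m$. Then

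$$\|p\|\le1,\qquad\|h\|\ge1-\nu,\qquad\|h-p\|\le\nu.\tag{12}$$

*Step 2: every admissible bank is nearly orthogonal to $h$.* In both cases of the theorem we can write

$$\Phi^*S^mr=Q\tilde T^m\tilde b,$$

where $Q$ is invertible, $\|Q\|\le1$, $|\tilde b|\le1$, and the numerical range of $\tilde T$ lies in $\Sigma_D$. This follows from Lemmas 2 and 3 with the following choices.

- For a tolerant bank, reduced to an independent one, take $Q=I$, $\tilde T=T$ and $\tilde b=\Phi^*r$.
- For a safe layer, take $Q=O^{-1/2}$, $\tilde T=O^{1/2}TO^{-1/2}$ and $\tilde b=O^{1/2}b$. Here $O\ge I$ and $|\tilde b|^2=\operatorname{tr}V\le1$.

The signals $S^mr$ are orthonormal, so $\tilde T^m\tilde b\to0$. In finite dimension this convergence is geometric. We may therefore sum under the integral:

$$\Phi^*h=\frac{Q}{2\pi i}\int_\Lambda\Psi(\zeta)(\zeta I-\tilde T)^{-1}\tilde b\,d\zeta.$$

For nonzero $\zeta$ in the closure of $\Delta_\beta$,

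$$\|(\zeta I-\tilde T)^{-1}\|\le\frac1{\operatorname{dist}(\zeta,\Sigma_D)}\le\frac C{|\zeta|}.$$

Since $q(0)=0$, the integrand is bounded near the origin. By Cauchy's theorem we may replace $\Lambda$ with the two radii, on which $|\Psi(\zeta)|\le C|\zeta|e^{-cn}$. Hence

$$|\Phi^*h|\le Ce^{-cn},\tag{13}$$

with $C$ independent of $n$ and of the bank.

*Step 3: the time.* Take $d=0$. Since $(1-e^{-x})^2\le x$ for $x\ge0$, we have $\|h-e^{-t\Gamma}h\|^2\le t|\Phi^*h|^2$. By (12) and (13),

$$\|e^{-t\Gamma}p\|\ge1-2\nu-C\sqrt t\,e^{-cn}.$$

Learning $n$ taps thus requires $t\ge e^{2cn}/C$. Letting $c$ increase to $\pi-\pi/(2D)$ proves the lower bound. ∎

### D. Proof of Theorem 3: Upper Bound

Fix $c>\pi-\pi/(2D)$. If $D=\infty$, put $\psi=0$. Otherwise choose $0<\psi<\pi/(2D)$ with $\pi-\psi<c$. Put $\beta=\pi-\psi$ and

$$\omega(\rho)=1-\frac4\pi\arctan\rho^{\pi/(2\beta)}.$$

As $\rho\to1$, we have $\omega(\rho)\sim\beta^{-1}\log(1/\rho)$. Since $c>\beta$, we can fix $\rho<1$, and then $R<1$, so that

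$$c\,\omega(\rho)>\log\frac1{R\rho}.\tag{14}$$

*Step 1: the bank.* Let $J=n^3$, $\sigma=(1-R^2)/J$, and $\lambda_j=(jR/J)e^{i\psi}$ for $1\le j\le J$. Take the real and imaginary parts of the signals

$$\sqrt\sigma\sum_{m\ge0}\lambda_j^mr(k-m).$$

This is a linear layer of power at most one. Its matrix $T$ is normal, with eigenvalues $\lambda_j$ and $\bar\lambda_j$. So $T^d$ is accretive for $d\le D$. The bank is therefore $D$-tolerant by (7), and $T$ is $D$-safe by the last step in the proof of Theorem 2. For $\psi=0$, the bank consists of memory neurons.

*Step 2: smallness at the poles.* Fix $d\le d_0$. The operator $B=\Gamma S^d=\Phi T^d\Phi^*$ and its adjoint preserve the space of linear signals, and we work in that space.

After complexification, the numerical range of $B$ lies in $|\arg\zeta|\le d_0\psi<\pi/2$. Put $\kappa=\cos(d_0\psi)$. Then $\|e^{-\tau B^*}\|\le1$ for complex $\tau$ with $|\arg\tau|\le\pi/2-d_0\psi$. Cauchy's estimate on the disc of center $t$ and radius $\kappa t$ gives

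$$\|B^*e^{-tB^*}\|\le\frac1{\kappa t}.$$

Take $t=e^{2cn}$. For a real linear signal $x$ of norm one, put $h=e^{-tB^*}x$. Then $\|h\|\le1$ and

$$\sigma\kappa(R/J)^{d_0}\sum_j|h(\lambda_j)|^2\le\langle Bh,h\rangle\le\frac1{\kappa t}.$$

So $|h(\lambda_j)|\le e^{-cn+O(\log n)}$, uniformly in $j$, $x$ and $d$.

*Step 3: smallness on the segments.* Let $P$ be the Taylor polynomial of $h$ of degree $m_0=\lceil cn/\log(1/R)\rceil$. Then $|h-P|\le Ce^{-cn}$ on $|z|\le R$.

On the segment $[0,Re^{i\psi}]$, Markov's inequality gives $|P'|\le(2m_0^2/R)\max|P|$. Every point of the segment is within $R/J$ of some $\lambda_j$. Hence

$$\max|P|\le\max_j|P(\lambda_j)|+\frac{2m_0^2}{J}\max|P|.$$

Since $m_0^2/J\to0$, we obtain $|h|\le\xi_n=e^{-cn+O(\log n)}$ on this segment. The same bound holds on its conjugate, because $h$ has real coefficients.

*Step 4: smallness of the first $n$ coefficients.* On $|z|\le R$ we have $|h|\le(1-R^2)^{-1/2}$. The segments cut this disc into one or two sectors, each of half-opening at most $\beta$. By (10), at a point of modulus $R\rho$ in either sector, the harmonic measure of the bounding radii is at least $\omega(\rho)$.

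For large $n$, the maximum principle for $\log|h|$, that is, the two constants theorem, gives $|h|\le C\xi_n^{\omega(\rho)}$ on $|z|=R\rho$. By Parseval's identity and (14),

$$\sum_{m<n}h_m^2\le C(R\rho)^{-2n}\xi_n^{2\omega(\rho)}\longrightarrow0,$$

uniformly in $x$ and $d\le d_0$.

For every $p$ of degree less than $n$, we have $\langle e^{-tB}p,x\rangle=\langle p,h\rangle$. Thus $\|e^{-tB}p\|\le\varepsilon\|p\|$ for large $n$, and $\tau_n(D)\le e^{2cn}$ for both classes of banks. Letting $c$ decrease to $\pi-\pi/(2D)$ completes the proof. ∎

## References

[1] P. S. Sastry, G. Santharam, and K. P. Unnikrishnan, "Memory neuron networks for identification and control of dynamical systems," *IEEE Transactions on Neural Networks*, vol. 5, pp. 306–319, 1994.

[2] K. S. Narendra and K. Parthasarathy, "Gradient methods for the optimization of dynamical systems containing neural networks," *IEEE Transactions on Neural Networks*, vol. 2, pp. 252–262, 1991.

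[3] D. R. Morgan, "An analysis of multiple correlation cancellation loops with a filter in the auxiliary path," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 28, pp. 454–467, 1980.

[4] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Transactions on Automatic Control*, vol. 22, pp. 539–551, 1977.

[5] D. Sarason, "Generalized interpolation in $H^\infty$," *Transactions of the American Mathematical Society*, vol. 127, pp. 179–203, 1967.

[6] C. R. DePrima and B. K. Richard, "A characterization of the positive cone of $B(H)$," *Indiana University Mathematics Journal*, vol. 23, pp. 163–172, 1973.

[7] B. de Vries and J. C. Principe, "The gamma model: A new neural model for temporal processing," *Neural Networks*, vol. 5, pp. 565–576, 1992.

[8] B. D. O. Anderson *et al.*, *Stability of Adaptive Systems: Passivity and Averaging Analysis*. Cambridge, MA: MIT Press, 1986.

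[9] R. Fraanje, M. Verhaegen, and S. J. Elliott, "Robustness of the filtered-X LMS algorithm, Part I: Necessary conditions for convergence and the asymptotic pseudospectrum of Toeplitz matrices," *IEEE Transactions on Signal Processing*, vol. 55, 2007.

[10] T. R. Ralambomihanta, I. Anokhin, R. Pogodin, S. Ebrahimi Kahou, J. Cornford, and B. A. Richards, "Learning from the past with cascading eligibility traces," arXiv:2506.14598, 2025.

[11] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen, "Provable benefits of complex parameterizations for structured state space models," in *Advances in Neural Information Processing Systems*, 2024; arXiv:2410.14067.

[12] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numerical Mathematics*, vol. 60, pp. 901–915, 2020.

[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer, 1990.

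[14] T. Kato, "Fractional powers of dissipative operators," *Journal of the Mathematical Society of Japan*, vol. 13, pp. 246–274, 1961.
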